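# Analyzing Parallel Double Greedy by Interval Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The double greedy algorithm finds half the maximum of a non-negative submodular function in expectation. Pan et al. [1] showed that when it runs on many threads without coordination, it loses at most a quarter of the total error caused by stale reads. Their proof follows a hybrid of the optimum and the output through six sign cases. We give a short proof of the same bound that uses neither the hybrid nor those cases. The two gains that a thread computes define an interval containing every marginal value its element can still have. If these intervals are narrow, the algorithm loses little. If they are wide, it gains a lot. Adding the two estimates cancels the widths and proves the theorem.

## 1 Introduction

Maximum cut, maximum directed cut and covering with costs all ask for the maximum of a submodular function that need not be monotone. For non-negative functions, the randomized double greedy algorithm of Buchbinder et al. [2] achieves the factor $1/2$, which is the best possible with polynomially many value queries [3].

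Pan et al. [1] gave two parallel versions of this algorithm. In CF-2g, threads act on whatever state they last read. In CC-2g, they coordinate enough to reproduce a serial run. The main theorem of [1], Theorem 6.1, bounds the price of the stale reads in CF-2g. Its proof extends the standard serial analysis. It edits a fixed optimal set until that set becomes the output, and compares the damage of each edit with the algorithm's gain in the same step. This comparison involves two true gains and two stale gains, and is divided into cases by their signs.

In this paper we bound damage and gain separately, each against the *width* of an interval computed by the thread. The damage is at most a quarter of the width, however stale the read was. The computed gain is at least half the width, because the algorithm prefers the larger of two numbers. Our contributions are:

1. We prove Theorem 6.1 of [1], with the same error terms and constants, as the sum of two elementary inequalities. No outside result is used.
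2. We obtain from the first inequality a guarantee for CF-2g that involves only quantities the threads already compute.
3. We recover the guarantee for CC-2g, Theorem 6.2 of [1], by combining our proof with the serializability argument of [1].

Sec. 2 fixes notation, and Sec. 3 and Sec. 4 describe the two algorithms. Sec. 5 states the guarantees, and Sec. 6 compares our argument with earlier ones. The whole proof of the main theorem is Appendix B together with the first proof in Appendix A.

## 2 Submodular Maximization

Let $V$ be a set of $N$ elements, let $F:2^V\to\mathbb R_{\ge0}$, and let $F^*=\max_X F(X)$. The marginal value of an element $e$ at a set $X$ is
$$d_e(X)=F(X\cup e)-F(X\setminus e).$$
We assume throughout that $F$ is *submodular*, which means that
$$X\subseteq Y\quad\Longrightarrow\quad d_e(X)\ge d_e(Y).\tag{1}$$

**The serial double greedy algorithm.** The algorithm of [2] starts from $A^0=\emptyset$ and $B^0=V$ and decides the elements $e_1,\dots,e_N$ in turn. It either *accepts* $e_i$, inserting it into $A$, or *rejects* it, deleting it from $B$. The two moves increase $F(A)+F(B)$ by
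$$\Delta_+(i)=d_{e_i}(A^{i-1})\qquad\text{and}\qquad\Delta_-(i)=-d_{e_i}(B^{i-1}),\tag{2}$$
respectively. We call these the *true gains*. The algorithm accepts with probability $\theta(\Delta_+(i),\Delta_-(i))$, where
$$\theta(a,b)=\frac{[a]_+}{[a]_++[b]_+},\qquad [x]_+=\max\{x,0\}.$$
The ratio $0/0$ may be given any fixed value in $[0,1]$. The output is $A^N=B^N$.

## 3 Coordination-Free Double Greedy

CF-2g applies the same rule to shared sets that other threads may be changing.

> **Algorithm 1: CF-2g [1].** Start with shared sets $\widehat A=\emptyset$ and $\widehat B=V$. While unclaimed elements remain, each thread repeats:
>
> 1. Claim an element $e$, and read copies $\widehat A_e,\widehat B_e$ of the shared sets.
> 2. Compute the *stale gains* $a=d_e(\widehat A_e)$ and $b=-d_e(\widehat B_e)$.
> 3. Draw $u$ uniformly from $(0,1)$.
> 4. If $u<\theta(a,b)$, insert $e$ into $\widehat A$. Otherwise delete $e$ from $\widehat B$.
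>
> The output $A_{CF}$ is the final $\widehat A$.

As in [1], we number the elements $e_1,\dots,e_N$ in the order of their draws. Let $A^i$ consist of the accepted elements among the first $i$, and let $B^i$ be $V$ without the rejected elements among the first $i$. Then $A^N=B^N=A_{CF}$.

The true gains are defined by (2). We write $a_i,b_i$ for the stale gains of $e_i$, which are called $\Delta_+^{\max},\Delta_-^{\max}$ in [1]. The *error* and the *width* of step $i$ are
$$\rho_i=\max\{a_i-\Delta_+(i),\ b_i-\Delta_-(i)\},\qquad w_i=a_i+b_i.$$

Each draw is independent of the history before it, including the choice of the thread that draws. The schedule is otherwise arbitrary. It may react to earlier draws, delays need not be bounded, and reads need not be atomic. The history before draw $i$ determines $e_i,a_i,b_i,A^{i-1}$ and $B^{i-1}$, even if some earlier decisions have not yet been written.

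A thread can miss a decision, but it cannot see one that has not been made. This gives the next lemma, proved in Appendix A. It is our only use of submodularity for CF-2g.

**Lemma 3.1.** *If $A^{i-1}\subseteq X\subseteq B^{i-1}$, then $-b_i\le d_{e_i}(X)\le a_i$. In particular, $w_i\ge0$.*

Thus $w_i$ is the length of an interval $[-b_i,a_i]$ that contains every marginal value $e_i$ can still have. When $w_i>0$, the algorithm in effect samples the uniform point $a_i-uw_i$ of this interval and accepts if that point is positive.

## 4 Double Greedy with Concurrency Control

CC-2g also records which elements are in progress, so that each thread can bound its true gains from both sides. This section is not needed for the main theorem.

> **Algorithm 2: CC-2g [1].** Start with shared sets $\widehat A=\widetilde A=\emptyset$ and $\widehat B=\widetilde B=V$. While unclaimed elements remain, each thread repeats:
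>
> 1. Claim $e$, insert it into $\widetilde A$, and delete it from $\widetilde B$.
> 2. Take the next ticket from a shared counter, then read copies of the four sets.
> 3. Compute $a,b$ as in CF-2g, and also $a'=d_e(\widetilde A_e)$ and $b'=-d_e(\widetilde B_e)$.
> 4. Draw $u$ uniformly from $(0,1)$. Accept if $u<\theta(a',b)$, reject if $u>\theta(a,b')$, and defer otherwise.
> 5. Commit once all earlier tickets have committed. A deferred $e$ is accepted if $u<\theta(d_e(\widehat A),-d_e(\widehat B))$ at that time, and rejected otherwise. Acceptance inserts $e$ into $\widehat A$ and $\widetilde B$. Rejection deletes it from $\widetilde A$ and $\widehat B$.
>
> The output $A_{CC}$ is the final $\widehat A$.

For CC-2g we number the elements by ticket, and define $A^i$, $B^i$ and $\Delta_\pm(i)$ from that order. The following bounds are due to [1], and Appendix A proves them again.

**Lemma 4.1.** *In CC-2g, $a_i'\le\Delta_+(i)\le a_i$ and $b_i'\le\Delta_-(i)\le b_i$. When the commit of $e_i$ begins, $\widehat A=A^{i-1}$ and $\widehat B=B^{i-1}$.*

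## 5 Analysis of the Algorithms

### 5.1 Approximation of CF-2g

**Theorem 5.1** (Theorem 6.1 of [1])**.** *For every non-negative submodular $F$,*
$$E[F(A_{CF})]\ \ge\ \frac12F^*-\frac14\sum_{i=1}^NE[\rho_i].$$

The proof (Appendix B) bounds the output twice in terms of the expected total width $W=\sum_iE[w_i]$:
$$E[F(A_{CF})]\ \ge\ F^*-\frac W4,\tag{3}$$
$$E[F(A_{CF})]\ \ge\ \frac W4-\frac12\sum_{i=1}^NE[\rho_i].\tag{4}$$
The theorem is the average of (3) and (4).

Inequality (3) holds because each step lowers the best value still attainable by at most $w_i/4$ in expectation. It involves neither the true gains nor the errors. It also shows that $F(A_{CF})+\frac14\sum_iw_i$, which is available at the end of a run, has expectation at least $F^*$.

Inequality (4) holds because even a fair coin would collect a stale gain of $w_i/2$ on average, and the algorithm's coin does no worse. It does not involve the optimum.

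**Example: max graph cut.** Let $F$ be the cut function of an unweighted graph with $m$ edges. Then $d_e(X)$ is the degree of $e$ minus twice its number of neighbors in $X$. Hence $w_i$ is twice the number of neighbors of $e_i$ that its thread sees as undecided. Let $K$ count the edges whose later endpoint missed the decision on the earlier one. We have $\sum_iw_i=2m+2K$ and $\sum_i\rho_i\le2K$, so (4) alone gives $E[F(A_{CF})]\ge(m-E[K])/2$.

### 5.2 Correctness of CC-2g

**Theorem 5.2** (Theorem 6.2 of [1])**.** *CC-2g makes the same decisions as the serial algorithm run in ticket order with the same draws, and $E[F(A_{CC})]\ge\frac12F^*$.*

The proof (Appendix C) checks, as in [1], that the serial threshold lies between the two thresholds of CC-2g. The approximation bound is then the error-free case of Theorem 5.1.

## 6 Related Work

**Similar approach:** The analysis of Buchbinder et al. [2] fixes an optimum $O$ and follows the hybrid sets $(O\cup A^i)\cap B^i$. With gains $a,b$ and acceptance probability $p$, it rests on the inequality
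$$\max\{(1-p)a,\ pb\}\le\tfrac12\bigl(pa+(1-p)b\bigr).$$
The recent compact accounts of the serial analysis by Ene and Nguyen [4, Sec. 3] and, in weighted form, Hajiaghayi [5, Lemma 3.1] follow this plan. Pan et al. [1, Appendix C] extend it to stale gains, using six sign cases and a lemma imported from [2].

From [2] we keep the telescoping of $F(A^i)+F(B^i)$ and the one-element exchange that produces the terms $(1-p)a$ and $pb$. From [1] we take the ordering of the elements and the set inclusions in Appendix A. We drop the hybrid sequence and the inequality coupling loss to gain. The only nonlinear estimate left is $4ab\le(a+b)^2$, and the signs of the true gains are never examined. Allowing stale reads therefore adds one subtraction to the calculation for the serial case.

Both changes have relatives. The closest to our use of widths is the three-line inequality of Ene and Nguyen [4, Lemma 3.1]. It writes gain and loss for the multilinear extension in terms of averaged sums $a+b$ and a correction field. Such sums also measure progress in the parallel algorithm of [6]. Charging each decision for the drop in the best attainable value is familiar in online decision making, for example in the compensated coupling of Vera and Banerjee [7]. We do not know of an earlier analysis of double greedy through (3) and (4).

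**Similar problem:** Bhawalkar et al. [8] show that double greedy loses $O(N\varepsilon)$ when function values have additive error $\varepsilon$. Roughgarden and Wang [9] adapt it to online learning. The algorithms of [4, 6, 10] achieve $1/2-\varepsilon$ in few synchronous rounds of queries, which is a different model from that of CF-2g.

## 7 Conclusion and Future Work

The guarantee for coordination-free double greedy is the average of two bounds, one decreasing and one increasing in the total width. The errors $\rho_i$ appear only in the second. Threads can observe their widths, though not their errors, so it may be possible to use the widths to decide during a run which elements are worth coordinating on.

## A Proofs of the bounds on marginal values

**Lemma 3.1.** *If $A^{i-1}\subseteq X\subseteq B^{i-1}$, then $-b_i\le d_{e_i}(X)\le a_i$. In particular, $w_i\ge0$.*

*Proof.* A thread reads before it draws and writes after it draws. So every write seen by the thread of $e=e_i$ belongs to one of $e_1,\dots,e_{i-1}$. Hence $\widehat A_e\subseteq A^{i-1}\subseteq X\subseteq B^{i-1}\subseteq\widehat B_e$, and (1) gives the claim. □

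**Lemma 4.1.** *In CC-2g, $a_i'\le\Delta_+(i)\le a_i$ and $b_i'\le\Delta_-(i)\le b_i$. When the commit of $e_i$ begins, $\widehat A=A^{i-1}$ and $\widehat B=B^{i-1}$.*

*Proof.* The sets $\widehat A,\widehat B$ change only at commits, which occur in ticket order. This proves the last claim. Since $e=e_i$ reads before it commits, it also gives $\widehat A_e\subseteq A^{i-1}$ and $B^{i-1}\subseteq\widehat B_e$.

An accepted element with an earlier ticket entered $\widetilde A$ before ticket $i$ was issued and never leaves, so $A^{i-1}\subseteq\widetilde A_e$. A rejected element with an earlier ticket had left $\widetilde B$ by then and never returns, so $\widetilde B_e\subseteq B^{i-1}$. Apply (1) to these four inclusions. □

## B Proof of the bound for CF-2g

When treating step $i$, we condition on the history before draw $i$. We write $e,a,b,w$ for $e_i,a_i,b_i,w_i$, and $p=\theta(a,b)$ for the probability of acceptance. Recall from Lemma 3.1 that $w=a+b\ge0$.

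**Lemma B.1.** $E[F(A_{CF})]\ge F^*-W/4$.

*Proof.* The best value still attainable after step $i$ is
$$M^i=\max\{F(X):A^i\subseteq X\subseteq B^i\}.$$
Since $M^0=F^*$ and $M^N=F(A_{CF})$, it suffices to bound the expected drop of $M$ in step $i$ by $w/4$.

Let $X$ attain $M^{i-1}$. If $e\in X$, then accepting leaves $X$ attainable. Rejecting leaves $X\setminus e$ attainable, and $F(X\setminus e)\ge F(X)-a$ by Lemma 3.1. So the expected drop is at most $(1-p)a$. Symmetrically, it is at most $pb$ if $e\notin X$. By the definition of $\theta$, neither product is positive unless $a,b>0$, and then both equal
$$\frac{ab}{a+b}\le\frac{a+b}4=\frac w4.\qquad\square$$

**Lemma B.2.** $E[F(A_{CF})]\ge W/4-\frac12\sum_iE[\rho_i]$.

*Proof.* If $a\ne b$, the larger of the two is positive because $w\ge0$, so its move is chosen with probability at least $1/2$. Hence the stale gain of the chosen move always has mean at least $(a+b)/2=w/2$. Its true gain is smaller by at most $\rho_i$. The true gains of the chosen moves add up to the total increase of $F(A)+F(B)$, so
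$$2E[F(A_{CF})]-F(\emptyset)-F(V)\ \ge\ \frac W2-\sum_{i=1}^NE[\rho_i].$$
Since $F(\emptyset)+F(V)\ge0$, the lemma follows. □

**Theorem 5.1.** *For every non-negative submodular $F$, $E[F(A_{CF})]\ge\frac12F^*-\frac14\sum_iE[\rho_i]$.*

*Proof.* Add Lemmas B.1 and B.2 and divide by two. □

## C Proof of serializability of CC-2g

**Theorem 5.2.** *CC-2g makes the same decisions as the serial algorithm run in ticket order with the same draws, and $E[F(A_{CC})]\ge\frac12F^*$.*

*Proof.* The function $\theta$ is non-decreasing in its first argument and non-increasing in its second. Lemma 4.1 therefore gives
$$\theta(a_i',b_i)\le\theta(\Delta_+(i),\Delta_-(i))\le\theta(a_i,b_i').$$
So a decision made in line 4 agrees with the serial rule. A deferred decision also agrees, by the last claim of Lemma 4.1.

We may generate the draws in advance, one per ticket. The draw for ticket $i$ is not consulted until $e_1,\dots,e_i$ are fixed, so it is independent of these elements and the draws for earlier tickets. Use this information as the history of step $i$ in Appendix B, and take the true gains in place of $a_i,b_i$. Then Lemma 3.1 holds directly by (1), and $\rho_i=0$. Lemmas B.1 and B.2 give $E[F(A_{CC})]\ge\frac12F^*$. □
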